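# AN EXPONENTIAL GAP BETWEEN RANDOMIZED AND DETERMINISTIC METHODS FOR LIPSCHITZ EQUATIONS WITH UNIFORMLY NONSINGULAR CONVOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** Successive approximation methods solve $F(x)=0$ by Newton steps on convolutions of $F$. We study how many evaluations of $F$ are needed when $F:R^n\to R^n$ is $L$-Lipschitz and the inverse Jacobians of all its isotropic Gaussian convolutions are bounded by $L$. A Monte Carlo method halves the residual with $O(n^3L^{12})$ expected evaluations. For large $n$ and $L$, every deterministic method needs in the worst case more than $2^{\min\{n,L\}^c}$ evaluations to decrease the residual at all, where $c>0$ is an absolute constant. This holds even with exact Jacobians and queries of unlimited precision. The proof rests on an online embedding of adaptively chosen points.

**Key words** nonsmooth equation, successive approximation, convolution, oracle complexity, randomization, online embedding.

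## 1 Introduction

For a Lipschitz function $F:R^n\to R^n$, we wish to solve

$$F(x)=0,\qquad x\in R^n. \tag{1}$$

The successive approximation method of Qi and Chen [1] writes $F=f_k+g_k$ with $f_k$ smooth, and obtains its direction from the linear system $F(x_k)+f_k'(x_k)d=0$. Xu and Sun [2] replaced the computation of $\sup|g_k|$ by a prescribed sequence of upper bounds. For later smoothing Newton methods, see [3, 4]. The main hypothesis in [1, 2] is that the Jacobians of $f_k$ are nonsingular, and the general construction of $f_k$ is convolution. With the Gaussian kernel this gives

$$F_\mu(x)=E\,F(x+\mu Z),\qquad Z\sim N(0,I).$$

One hard computation remains, namely this $n$-dimensional integral. It can be estimated by sampling. We ask whether a deterministic method can do without it when the nonsingularity hypothesis holds uniformly. Suppose that $F$ is $L$-Lipschitz and $\|F_\mu'(x)^{-1}\|\le L$ for all $x$ and all $\mu>0$. Sampling then gives a method of polynomial cost (Theorem 1). Our main result is that, for large $n$ and $L$, every deterministic method needs more than $2^{\min\{n,L\}^c}$ evaluations of $F$ and $F'$ on some such equation (Theorem 3). No restriction is placed on the form of the method or on its precision.

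Several related lower bounds are known. Hirsch, Papadimitriou and Vavasis [5] proved an exponential bound for Brouwer fixed points, with no nonsingularity requirement on the maps. Deterministic integration of Lipschitz functions has exponential cost [6]. Jordan et al. [7] proved a linear lower bound for finding Goldstein stationary points deterministically. Kornowski [8] obtained exponential bounds in that setting, including one for deterministic smoothing. These results do not decide our question, since a solver need not compute an integral or a smoothing. Strongly monotone Lipschitz equations, for example, satisfy our hypothesis and are solved by a simple deterministic iteration.

The difficulty is that our hypothesis makes $F$ bi-Lipschitz. A resisting oracle must therefore roughly preserve the distance between every two queries, at every scale, while it keeps all its answers away from zero. We do this by embedding the queries, as they arrive, into a space of polylogarithmic dimension with polylogarithmic distortion (Theorem 2). A random linear map is inadequate, because adaptive queries can find its kernel; see also [9]. For general metrics, online embeddings were studied in [10–12]. There the distortion into Euclidean space must grow with the aspect ratio, and it can be of order $\sqrt N$ for $N$ points [11]. Our input is Euclidean and our bounds do not involve the aspect ratio.

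We write $|\cdot|$ for Hilbert norms, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Constants in $O(\cdot)$, and those denoted by $C$, are absolute. We often use two classical results.

* (Johnson and Lindenstrauss [13]) Any $N$ points of a Hilbert space have a linear image in dimension $O(\varepsilon^{-2}\log N)$ with distortion at most $1+\varepsilon$, for $0<\varepsilon\le1$.
* (Kirszbraun [14]) A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.

## 2 Method and Global Convergence

Let $L\ge1$ be given.

**Assumption 1** $F$ is $L$-Lipschitz on $R^n$.

**Assumption 2** For all $x\in R^n$ and $\mu>0$, $F_\mu'(x)$ is nonsingular and $\|F_\mu'(x)^{-1}\|\le L$.

The following method combines the prescribed bounds of [2] with the standard Gaussian difference estimator [15].

**The randomized successive approximation method (RSAM)**

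Given $x_0$ with $F(x_0)\ne0$, let $\beta_k=2^{-k}|F(x_0)|$, $t=1/(128L^4\sqrt n)$, $\ell=\lceil 6/t\rceil$ and $M=\lceil162L^4n(n+2)\ell\rceil$. For $k\ge0$:

1 Set $\mu=\beta_k/(8L\sqrt n)$ and $z=x_k$.

2 While $|F(z)|>\beta_{k+1}$, but at most $\ell$ times, draw independent standard Gaussian vectors $Z_1,\dots,Z_M$ and form
$$J=\frac1{M\mu}\sum_{i=1}^M\big(F(z+\mu Z_i)-F(z)\big)Z_i^T .$$
If $J$ is nonsingular, solve $F(z)+Jd=0$ and replace $z$ by $z+td$.

3 If $|F(z)|\le\beta_{k+1}$, set $x_{k+1}=z$. Otherwise return to Step 1 with the same $k$.

**Lemma 1** Let $\varphi:R^a\to R^b$ be $\Lambda$-Lipschitz, and let $\varphi_r(x)=E\varphi(x+rZ)$ for $r\ge0$. Then $\varphi_r$ is $\Lambda$-Lipschitz and $|\varphi_r(x)-\varphi_{r'}(x)|\le\Lambda\sqrt a\,|r-r'|$. For $r,r'>0$,

$$\varphi_r'(x)=E\varphi'(x+rZ)=r^{-1}E\big[(\varphi(x+rZ)-\varphi(x))Z^T\big],$$

$$\|\varphi_r'(x)-\varphi_{r'}'(x')\|\le\Lambda\,\frac{|x-x'|+\sqrt{2a}\,|r-r'|}{\min\{r,r'\}} .$$

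**Proof** The first two assertions follow from the definition, and the third from integration by parts. By differentiating the Gaussian density, we find that the derivative of $\varphi_r'(x)$ in a direction $h$ is $r^{-1}E[\varphi'(x+rZ)\langle Z,h\rangle]$. Its derivative in $r$ is $r^{-1}E[\varphi'(x+rZ)(|Z|^2-a)]$. The last assertion follows. □

By Hadamard's global inverse theorem, Assumption 2 makes each $F_\mu$ a diffeomorphism with $L$-Lipschitz inverse. Letting $\mu\to0$ gives $|x-x'|\le L|F(x)-F(x')|$. The zero $x_\mu$ of $F_\mu$ satisfies $|F(x_\mu)|\le L\mu\sqrt n$. Hence $x_\mu$ converges to the unique solution $x^*$ of (1).

**Theorem 1** Suppose that Assumptions 1 and 2 hold. Then the RSAM is well defined with probability one, and

$$|F(x_k)|\le2^{-k}|F(x_0)|,\qquad |x_k-x^*|\le2^{-k}L|F(x_0)| .$$

The expected number of evaluations of $F$ for each $k$ is $O(n^3L^{12})$.

**Proof** Write $\beta=\beta_k$ and $f=F_\mu$, so that $|F-f|\le\beta/8$. Conditionally on the past, $E\|J-f'(z)\|_F^2\le L^2n(n+2)/M$. Hence, with probability at least $1/2$, all matrices in one run of Step 2 satisfy $\|J-f'(z)\|\le1/(9L)$. On this event $\|J^{-1}\|\le9L/8$.

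Initially $|f(z)|\le9\beta/8$. Suppose that this bound holds and that $|F(z)|>\beta/2$. Then

$$|f(z)|>3\beta/8,\qquad |d|^2\le2L^2\beta^2,\qquad |(f'(z)-J)d|\le|F(z)|/8 .$$

By Lemma 1,

$$\begin{aligned}|f(z+td)|&\le(1-t)|f(z)|+\frac{t\beta}8+\frac t8\Big(|f(z)|+\frac\beta8\Big)+\frac{Lt^2|d|^2}{2\mu}\\&\le|f(z)|-\frac78t|f(z)|+\frac{13}{64}t\beta\le|f(z)|-\frac{t\beta}8 .\end{aligned}$$

After $\ell$ such steps $|f(z)|\le3\beta/8$, and so $|F(z)|\le\beta/2$. Thus each run succeeds with probability at least $1/2$. It costs $O(\ell M)=O(n^3L^{12})$ evaluations. □

## 3 An Online Embedding

**Definition 1** An *online rule* receives points $x_1,x_2,\dots$ of a real Hilbert space. It assigns to $x_i$ an answer in a Euclidean space which depends only on $x_1,\dots,x_i$.

The bounds below hold for every sequence, so the points may be chosen after the earlier answers have been seen. By the Gram–Schmidt process, a sequence of at most $m$ points may be assumed to lie in $R^m$.

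We shall use Schoenberg's embedding [16]. For a positive definite $m\times m$ matrix $G$ and $\lambda>0$, let $\gamma$ be the density of $N(0,G/\lambda^2)$. Define

$$\Gamma_{G,\lambda}(x)(\omega)=\lambda\sqrt{\gamma(\omega)}\,e^{i\langle\omega,x\rangle},$$

an element of complex $L^2(R^m)$, which we regard as a real Hilbert space. Then $|\Gamma_{G,\lambda}(x)|=\lambda$. With $q=(x'-x)^TG(x'-x)$,

$$|\Gamma_{G,\lambda}(x')-\Gamma_{G,\lambda}(x)|^2=2\lambda^2\big(1-e^{-q/(2\lambda^2)}\big)\in\Big[q-\frac{q^2}{4\lambda^2},\ q\Big]. \tag{2}$$

When a covariance $\Sigma$ moves with velocity $\dot\Sigma$, the square root of the density moves in $L^2$ with speed $\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_F/\sqrt8$. Hence, if $G,G'\succeq\varepsilon I$,

$$|\Gamma_{G,\lambda}(x)-\Gamma_{G',\lambda'}(x)|\le(1+\sqrt m)|\lambda-\lambda'|+\sqrt m\,\max\{\lambda,\lambda'\}\,\|G-G'\|/\varepsilon . \tag{3}$$

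We first separate points at one prescribed scale.

**Lemma 2** Let $K\ge2$ be an integer and let $\rho>0$. There is an online rule $\psi$ for at most $2^K$ points, with answers in dimension $O(K^4)$, such that for all points $x,x'$ of the sequence

$$|\psi(x)|\le\Lambda\rho,\qquad|\psi(x)-\psi(x')|\le\Lambda|x-x'|,\qquad\Lambda=O(\sqrt K),$$

and $|\psi(x)-\psi(x')|\ge\rho$ whenever $|x-x'|\ge\rho$.

**Proof** By scaling we take $\rho=1$. After applying $\Gamma_{I,1}$, we may assume that the points lie on the unit sphere. By (2), it suffices to separate pairs at distance at least $0.88$.

Let $S_t$ consist of the first $t$ points, or of all points if there are fewer. At time $t$ choose a 2-Lipschitz map $b_t$ from the whole space into $R^{O(K)}$ which does not decrease distances on $S_t$ and vanishes at $x_1$. Then $|b_t|\le4$ on the sphere. Put $a_0=0$ and

$$a_t(x)=\max\{0,\,1-20\operatorname{dist}(x,S_t)\}.$$

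Let $e(t)$ be the largest power of two dividing $t\ge1$, and define

$$w_t=\max\Big\{0,\ a_t-a_{t-1}-\tfrac16,\ \min\big\{a_t,\ 1-a_t,\ a_{t+e(t)}-a_{t-e(t)}-\tfrac16\big\}\Big\},\qquad u_t=w_t\cdot(1,b_t).$$

The sequence $a_t(x_i)$ is nondecreasing in $t$, and it equals 1 for $t\ge i$. Hence $u_t(x_i)=0$ for $t>i$, and all $u_t(x_i)$ are known at time $i$. Each $u_t$ is $O(1)$-Lipschitz and $O(1)$-bounded on the sphere. For a fixed value of $e(t)$, the intervals $(t-e(t),t+e(t)]$ are disjoint. It follows that at most $5(K+2)$ of the weights $w_t(x_i)$ are nonzero.

For each point $x$ of the sequence, some $w_t(x)$ is at least $1/6$. Indeed, consider the interval of integers $\{t:1/3\le a_t(x)\le2/3\}$. If it is empty, some increment $a_t(x)-a_{t-1}(x)$ exceeds $1/3$. Otherwise take $t$ in it with $e(t)$ maximal. Both $t\pm e(t)$ lie outside the interval, so $a_{t+e(t)}(x)-a_{t-e(t)}(x)>1/3$.

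Fix such a $t$, and let $|x-x'|\ge0.88$. If $w_t(x')=0$, then $|u_t(x)-u_t(x')|\ge1/6$. Otherwise both points are within $1/20$ of $S_t$, so $|b_t(x)-b_t(x')|\ge0.88-0.1-0.2>1/2$. The distance from $(1,b)$ to the line spanned by $(1,b')$ is at least $|b-b'|/|(1,b')|$. In both cases, therefore, $|u_t(x)-u_t(x')|\ge1/50$.

Choose in advance $2^K$ unit vectors $c_t\in R^{O(K^3)}$ with $|\langle c_t,c_{t'}\rangle|\le1/(20(K+2))$ for $t\ne t'$; random vectors will do. Any $10(K+2)$ of them have a Gram matrix with spectrum in $[1/2,3/2]$. Hence $\psi=100\sum_tc_t\otimes u_t$ has the required properties. □

Next we separate pairs whose distance is within a prescribed range of their distance from a given set.

**Lemma 3** Let $S$ be a nonempty finite set known in advance, let $D(x)=\operatorname{dist}(x,S)$, and let $0<\varepsilon,\eta<1/2$. Put $Q=\lceil\log_2(32\varepsilon^{-1}\eta^{-4})\rceil$. There is an online rule $h$ for at most $2^K$ points, with answers in dimension $O(QK^4)$ and with $h=0$ on $S$, which has the following properties. On the union of $S$ and the sequence it is $O(Q\sqrt K/\varepsilon)$-Lipschitz. Moreover, $|h(x)-h(x')|\ge|x-x'|$ whenever

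$$D(x')\le D(x),\qquad\eta^4D(x)<|x-x'|<D(x)/\varepsilon . \tag{4}$$

**Proof** For each integer $i$, let $\psi_i$ be the rule of Lemma 2 with $\rho=2^i$. Let $\chi$ equal 1 on $[\varepsilon/4,2\eta^{-4}]$, vanish outside $(\varepsilon/8,4\eta^{-4})$, and interpolate linearly in between. With $e_0,\dots,e_{Q-1}$ orthonormal, put

$$h(x)=\Big(\frac{2D(x)}\varepsilon,\ \ 2\sum_i\chi(2^{-i}D(x))\,e_{i\bmod Q}\otimes\psi_i(x)\Big).$$

At each point only an interval of at most $Q$ indices contributes, and each summand is $O(\sqrt K/\varepsilon)$-Lipschitz. This gives the upper bound.

Suppose that (4) holds. If $D(x')\le D(x)/2$, the first coordinate gives the lower bound. Otherwise choose $i$ with $2^i\le|x-x'|<2^{i+1}$. The $i$th cutoff equals 1 at both points, and no other index congruent to $i$ modulo $Q$ contributes at either point. Hence $|h(x)-h(x')|\ge2^{i+1}$. □

To treat all scales we repeatedly double the number of points, as in the logarithmic method of Bentley and Saxe [17]. The earlier answers are extended with the help of extra coordinates, as in [18]. It is essential that each doubling multiply the distortion by a factor close to one. For this we use Nash's idea [19] of adding a small normal perturbation which supplies only the missing part of the metric.

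**Theorem 2** For every sufficiently large integer $k$ there is an online rule $W$ for fewer than $2^k$ points, with answers in dimension at most $k^C$ and with $W(0)=0$, such that

$$|x-x'|\le|W(x)-W(x')|\le k^C|x-x'|$$

for all $x,x'$ in the set formed by the sequence and the point $0$.

**Proof** Put $N=2^k$ and $\varepsilon=1/k$. Let $d_0=O(k^3)$ be a Johnson–Lindenstrauss dimension for $N$ points and distortion $1+\varepsilon$. Choose $K=O(k^4)$ so that $m=2^K$ satisfies

$$N+N^2(3N^2)^{d_0}\le m/2 .$$

Let $\eta=m^{-C_0}$. The exponents in the factors $m^{O(1)}$ below do not depend on $C_0$. We fix $C_0$ so large that each of these factors, multiplied by $\eta$, is at most $\varepsilon$.

We prove the following statement for $j=0,\dots,k$.

$(P_j)$ There is a rule which sends $0$ to $0$, answers $2^j-1$ points one at a time, and then answers a final batch of at most $m/2$ points presented together. Its answers have dimension at most $(j+1)k^C$, and it multiplies every distance by a factor in $[1,L_j]$.

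The constants will satisfy

$$L_0=2,\qquad L_{j+1}=(1+C\varepsilon)(L_j+k^C). \tag{5}$$

Thus $L_j\le k^{O(1)}\le N$ for $j\le k$ and large $k$, and $(P_k)$ gives the theorem. The Johnson–Lindenstrauss lemma gives $(P_0)$. Assume $(P_j)$ with $j<k$, and let $W_1,W_2$ be two copies of its rule, with answers in $R^d$. We may assume that the input lies in $R^m$.

*The first half.* Answer the first $2^j-1$ points by $W_1$, padded with zero coordinates. When the next point arrives, let $S$ consist of $0$ and the $2^j$ points received. Choose a linear map $\Pi:R^m\to R^{d_0}$ which multiplies distances in $S$ by factors in $[(1+\varepsilon)^{-1},1]$. By Kirszbraun's theorem there are a 1-Lipschitz map $P:R^m\to R^{d_0}$ and a $(1+\varepsilon)$-Lipschitz map $\sigma:R^{d_0}\to R^m$ with

$$P(b)=\Pi b,\qquad\sigma(\Pi b)=b\qquad(b\in S).$$

For each ordered pair of distinct $b,b'\in S$, take an $N^{-2}|b-b'|$-net, of at most $(3N^2)^{d_0}$ points, in the ball of radius $|b-b'|$ about $\Pi b$. Let $\mathcal N$ be the union of these nets and $\Pi S$. Submit $\sigma(\mathcal N)$, which contains $S$, as the final batch of $W_1$. Extend $W_1\circ\sigma$ from $\mathcal N$ to an $L'$-Lipschitz map $g:R^{d_0}\to R^d$, where $L'=(1+\varepsilon)L_j$.

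*The second half.* For $x\in R^m$ put $D(x)=\operatorname{dist}(x,S)$ and $r=\eta D(x)$. In the notation of Lemma 1, let

$$f(x)=g_r(P_r(x)).$$

Then $f=W_1$ on $S$, the map $f$ is $L'(1+2\eta\sqrt m)$-Lipschitz, and

$$|f(x)-g(P(x))|\le2L'\sqrt m\,\eta D(x). \tag{6}$$

For $x\notin S$ define the matrices

$$A=g_r'(P_r(x)),\qquad B=AP_r'(x),\qquad G=(1+\varepsilon)I-B^TB/L'^2,$$

$$U=\begin{pmatrix}I\\A^T/\varepsilon\end{pmatrix}\big(I+AA^T/\varepsilon^2\big)^{-1/2}.$$

Here $\varepsilon I\preceq G\preceq2I$, and $U:R^d\to R^{d+d_0}$ is an isometry. Since $\|A^T(I+AA^T/\varepsilon^2)^{-1/2}\|\le\varepsilon$, we have

$$|\langle(B\Delta,0),Uw\rangle|\le\varepsilon|\Delta||w|\qquad(\Delta\in R^m,\ w\in R^d). \tag{7}$$

Let $\nu(x)=\Gamma_{G(x),\,\eta^3D(x)}(x)$ for $x\notin S$, and let $\nu=0$ on $S$. For the next $2^j-1$ points, and then for the final batch, submit the images under $\nu$ to $W_2$. Put

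$$v(x)=W_2(\nu(x)),\qquad y(x)=(f(x),0)+U(x)v(x),$$

where the last term is zero on $S$. Note that

$$|v(x)|\le L_j\eta^3D(x). \tag{8}$$

Our answer is $(y(x),h(x))$, where $h$ is given by Lemma 3. It agrees with the answers already given on $S$. Since $Q=O(K)$, both the added dimension and the Lipschitz constant of $h$ are $k^{O(1)}$.

Let $x,x'$ be two distinct answered points, labelled so that $D=D(x)\ge D(x')$. Put $\Delta=x'-x$ and $s=|\Delta|$. We write $\Delta y=y(x')-y(x)$, and similarly for other functions.

*The upper bound.* If $s>\eta^2D$, then (8) and the Lipschitz bound for $f$ give $|\Delta y|\le(1+O(\varepsilon))L_js$.

Now let $s\le\eta^2D$. Then $D(x')\ge D/2$ and $|\Delta r|\le\eta s$. The map $X\mapsto X^{-1/2}$ is Lipschitz in the operator norm on $X\succeq I$, and $L',1/\varepsilon\le m$. Hence Lemma 1 gives

$$\|\Delta A\|+\|\Delta B\|+\|\Delta G\|+\|\Delta U\|\le m^{O(1)}\frac s{\eta D}. \tag{9}$$

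Below, matrices without an argument are evaluated at $x$. For fixed $r$, the derivative of $g_r\circ P_r$ is $(2L'/r)$-Lipschitz. Therefore

$$|\Delta f-B\Delta|\le\frac{L's^2}{\eta D}+2L'\sqrt m\,\eta s\le m^{O(1)}\eta s .$$

Together with (8) and (9), this gives

$$|\Delta y-(B\Delta,0)-U\Delta v|\le\varepsilon s . \tag{10}$$

Put $q=\Delta^TG\Delta=(1+\varepsilon)s^2-|B\Delta|^2/L'^2$ and $\lambda=\eta^3D$. By (3) and (9),

$$\big|\Delta\nu-(\Gamma_{G,\lambda}(x')-\Gamma_{G,\lambda}(x))\big|\le\varepsilon s . \tag{11}$$

So (2) and $(P_j)$ give $|\Delta v|\le L_j(\sqrt q+\varepsilon s)$. By (7),

$$\begin{aligned}|(B\Delta,0)+U\Delta v|^2&\le|B\Delta|^2+(1+\varepsilon)|\Delta v|^2+\varepsilon s^2\\&\le|B\Delta|^2+L'^2q+O(\varepsilon)L_j^2s^2=(1+O(\varepsilon))L_j^2s^2 .\end{aligned}$$

In view of (10), $|\Delta y|\le(1+O(\varepsilon))L_js$ in this case too.

*The lower bound.* There are three cases.

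(a) Let $s\le\eta^4D=\eta\lambda$. By (2), (11) and $(P_j)$, we have $|\Delta v|^2\ge|\Delta\nu|^2\ge q-O(\varepsilon)s^2$. Since $L'\ge1$, we also have $|B\Delta|^2+q\ge s^2$. Thus (7) gives

$$|(B\Delta,0)+U\Delta v|^2\ge|B\Delta|^2+(1-\varepsilon)|\Delta v|^2-\varepsilon s^2\ge(1-O(\varepsilon))s^2 .$$

By (10), $|\Delta y|\ge(1-O(\varepsilon))s$.

(b) Let $\eta^4D<s<D/\varepsilon$. Then $|\Delta h|\ge s$ by Lemma 3.

(c) Let $D\le\varepsilon s$, and let $b,b'\in S$ be nearest to $x,x'$. Then $\big||b-b'|-s\big|\le2\varepsilon s$, and $P(x),P(x')$ lie within $\varepsilon s$ of $\Pi b,\Pi b'$. So there are $z,z'\in\mathcal N$ within $2s/N^2$ of $P(x),P(x')$. The points $\sigma(z),\sigma(z')$ lie within $O(\varepsilon)s$ of $b,b'$, and they belong to the final batch of $W_1$. Hence

$$|g(z)-g(z')|\ge|\sigma(z)-\sigma(z')|\ge(1-O(\varepsilon))s .$$

By (6), (8) and $L'\le2N$, the points $y(x),y(x')$ lie within $O(\varepsilon)s$ of $(g(z),0),(g(z'),0)$. Again $|\Delta y|\ge(1-O(\varepsilon))s$.

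Finally, multiply all answers by a factor $1+O(\varepsilon)$ fixed in advance. This proves $(P_{j+1})$ with (5). □

## 4 Lower Bound for Deterministic Methods

We must now pass from finitely many answers to a function which satisfies Assumption 2 at every point and every radius. We use two shears, a device due to Klee [20], and we build them from Shepard's interpolant [21]. Its weights act as a gentle partition of unity in the sense of Lee and Naor [22].

**Lemma 4** Let $x_1,\dots,x_N\in R^n$ be distinct, and let $y_1,\dots,y_N\in R^n$ and $\Lambda\ge1$ satisfy

$$\Lambda^{-1}|x_i-x_j|\le|y_i-y_j|\le\Lambda|x_i-x_j| .$$

Let $p\ge2$ be an even integer with $2^{p-1}\ge N$, and suppose that $n\ge C(p\Lambda)^8$. Then there is a rational diffeomorphism $F$ of $R^n$ with

$$F(x_i)=y_i,\qquad F'(x_i)=I,\qquad\det F'\equiv1,$$

which satisfies Assumptions 1 and 2 with $L=O(p^2\Lambda^2)$.

**Proof** Split $R^n$ at random into orthogonal subspaces of dimensions $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Either projection shortens a fixed vector by more than a factor 2 with probability $e^{-\Omega(n)}$. So we can choose the splitting such that $x_i=(u_i,v_i)$ and $y_i=(\bar u_i,\bar v_i)$ satisfy

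$$|u_i-u_j|\ge\tfrac12|x_i-x_j|,\qquad|\bar v_i-\bar v_j|\ge\tfrac12|y_i-y_j| .$$

The assignments $u_i\mapsto a_i=\bar v_i-v_i$ and $\bar v_i\mapsto\bar u_i-u_i$ are then $4\Lambda$-Lipschitz. Interpolate the first by

$$\varphi(u)=\sum_iw_i(u)a_i,\qquad w_i(u)=\frac{|u-u_i|^{-p}}{\sum_j|u-u_j|^{-p}} .$$

After denominators are cleared, $\varphi$ is a rational function without real poles. Also $\varphi(u)-a_i=O(|u-u_i|^p)$ near $u_i$, so $\varphi'(u_i)=0$.

Fix a point $u$ which is not a node. Label a nearest node $u_1$, and put $D=|u-u_1|$ and $t_i=|u-u_i|/D$. Then $|a_i-a_1|\le8\Lambda t_iD$ and $w_i\le t_i^{-p}$, so

$$\sum_iw_it_i\le2+N2^{1-p}\le3 .$$

The functions $-p\log|u-u_i|$ have gradients of norm at most $p/D$ and Hessians of norm at most $p/D^2$. Differentiation gives $|\nabla w_i|\le2pw_i/D$ and $\|\nabla^2w_i\|\le7p^2w_i/D^2$. Since $\varphi=a_1+\sum_iw_i(a_i-a_1)$, we obtain

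$$\|\varphi'(u)\|_F\le b:=48p\Lambda,\qquad\|\varphi''(u)\|\le4pb/D . \tag{12}$$

Let $\psi$ be the corresponding interpolant of the second assignment. It satisfies (12) with respect to the nodes $\bar v_i$. Define

$$F(u,v)=\big(u+\psi(v+\varphi(u)),\ v+\varphi(u)\big).$$

This is a composition of two shears. It has the required values, Jacobians and determinant, and it is $(1+b)^2$-Lipschitz.

It remains to verify Assumption 2. Write $x+\mu Z=(X,Y)$ in the chosen splitting, so that $X$ and $Y$ are independent. Put

$$\Phi=\varphi'(X),\qquad\Psi=\psi'(Y+\varphi(X)),\qquad R=E(\Psi\Phi)-E\Psi\,E\Phi .$$

Then

$$F_\mu'(x)=\begin{pmatrix}I+E(\Psi\Phi)&E\Psi\\E\Phi&I\end{pmatrix}=\begin{pmatrix}I&E\Psi\\0&I\end{pmatrix}\begin{pmatrix}I+R&0\\0&I\end{pmatrix}\begin{pmatrix}I&0\\E\Phi&I\end{pmatrix}. \tag{13}$$

We show that $R$ is small. Let $n'=\lceil n/2\rceil\ge2p$. Among balls of a given radius, the one centred at the mean has the largest Gaussian measure. Hence, for every vector $w$,

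$$E|Y+w-\bar v_i|^{-p}\le\frac{\mu^{-p}}{(n'-2)(n'-4)\cdots(n'-p)}\le\Big(\frac2{\mu\sqrt n}\Big)^p .$$

Summing over $i$ and using $N^{1/p}\le2$, we get $E\max_i|Y+w-\bar v_i|^{-1}\le4/(\mu\sqrt n)$. By (12), the function $H(w)=E\psi'(Y+w)$ is therefore Lipschitz in the operator norm, with constant $16pb/(\mu\sqrt n)$. The Gaussian Poincaré inequality gives

$$E|\varphi(X)-E\varphi(X)|^2\le\mu^2E\|\varphi'(X)\|_F^2\le\mu^2b^2 .$$

By independence,

$$R=E\Big[\big(H(\varphi(X))-H(E\varphi(X))\big)(\Phi-E\Phi)\Big].$$

Consequently $\|R\|\le32pb^3/\sqrt n\le1/2$. Now (13) gives $\|F_\mu'(x)^{-1}\|\le2(1+b)^2$. □

**Definition 2** A *deterministic method with $T$ evaluations* knows $n$, $L$, $F(0)$ and $F'(0)$. It chooses at most $T$ points of $R^n$ in succession, receives the exact values of $F$ and $F'$ at each, and outputs a point. Each choice may be an arbitrary function of the information already received.

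**Theorem 3** There are absolute constants $c>0$ and $n_0$ with the following property. Let $n,L\ge n_0$ and

$$T\le2^{\min\{n,L\}^c}.$$

For every deterministic method with $T$ evaluations there is a function $F:R^n\to R^n$ which satisfies Assumptions 1 and 2 and has $|F(0)|=|x^*|=1$, such that

$$|F(x)|\ge1,\qquad|x-x^*|\ge\sqrt3/2$$

at every evaluated point and at the output. Moreover, $F$ is a rational diffeomorphism with $\det F'\equiv1$.

**Proof** Let $k=\lceil\min\{n,L\}^c\rceil+2$, and let $W$ be the rule of Theorem 2. If $c$ is small and $n_0$ is large, the answers of $W$ may be regarded as vectors in $R^{n-1}$. At $0$ and at each queried point $x$, report the value $(W(x),1)$ and the Jacobian $I$. Treat the output as one more query. This produces distinct points $x_i$, including $0$, and values $y_i=(W(x_i),1)$ with

$$1+|x_i|^2\le|y_i|^2\le k^{2C}(1+|x_i|^2).$$

For a fixed $i$, a random unit vector $x^*$ violates $|\langle x^*,x_i\rangle|\le|x_i|/2$ with probability $e^{-\Omega(n)}$. Hence we can choose a unit vector $x^*$ which satisfies this inequality for all $i$. Then

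$$\max\Big\{\frac34,\ \frac{1+|x_i|^2}2\Big\}\le|x^*-x_i|^2\le2(1+|x_i|^2).$$

The pairs $(x_i,y_i)$, together with $(x^*,0)$, thus satisfy the distance condition of Lemma 4 with $\Lambda=k^{O(1)}$. We may take $p=O(k)$. If $c$ is small enough and $n_0$ is large enough, then $n\ge C(p\Lambda)^8$, and the constant $O(p^2\Lambda^2)$ of that lemma is at most $L$.

The resulting function $F$ agrees with everything that was reported. So the method, when run on $F$, makes the same queries and returns the same output. The asserted inequalities follow from $|y_i|\ge1$ and the last display. □

## 5 Some Discussions

For $L=n$, Theorems 1 and 3 separate a polynomial randomized cost from a deterministic cost above $2^{n^c}$. If the exact Jacobian $F_\mu'(z)$ replaces $J$, the RSAM becomes deterministic and halves the residual bound in $O(L^4\sqrt n)$ steps. Thus the convolution in [1, 2] supplies information that polynomially many deterministic evaluations cannot replace on this class. This covers quadrature rules, finite differences, secant updates and all other deterministic uses of $F$ and $F'$.

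A few random bits do not help. A method which uses $b$ random bits and $T$ evaluations can be run on all its seeds by a deterministic method with $2^b(T+1)$ evaluations. If this number is within the bound of Theorem 3, a single equation defeats every seed.

We have not determined the exponent. Searching a net of the ball of radius $L|F(x)|$ about $x$ halves the residual with $(1+4L^2)^n$ evaluations, and our constant $c$ is far below one. Theorem 3 gives no growing bound when $L$ is fixed. It also does not cover the stronger assumption that the convex hull of all Jacobians of $F$ is uniformly nonsingular. We leave these cases open.

## References

1 Qi L, Chen X. A globally convergent successive approximation method for severely nonsmooth equations. SIAM J Control Optim, 1995, 33: 402–418.

2 Xu D, Sun D. A modification of a successive approximation method for nonsmooth equations. Journal of Qufu Normal University, 1994, 20(3).

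3 Chen X, Qi L, Sun D. Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities. Math Comp, 1998, 67: 519–540.

4 Sun D, Qi L. Solving variational inequality problems via smoothing-nonsmooth reformulations. J Comput Appl Math, 2001, 129: 37–62.

5 Hirsch M D, Papadimitriou C H, Vavasis S A. Exponential lower bounds for finding Brouwer fixed points. J Complexity, 1989, 5: 379–416.

6 Hinrichs A, Novak E, Ullrich M, Woźniakowski H. The curse of dimensionality for numerical integration of smooth functions II. J Complexity, 2014, 30: 117–143.

7 Jordan M I, Kornowski G, Lin T, Shamir O, Zampetakis M. Deterministic nonsmooth nonconvex optimization. arXiv:2302.08300, 2023.

8 Kornowski G. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.

9 Hardt M, Woodruff D P. How robust are linear sketches to adaptive inputs? Proc STOC, 2013.

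10 Indyk P, Magen A, Sidiropoulos A, Zouzias A. Online embeddings. Proc APPROX-RANDOM, 2010.

11 Newman I, Rabinovich Y. Online embedding of metrics. arXiv:2303.15945, 2023.

12 Bhore S, Filtser A, Tóth C D. Online duet between metric embeddings and minimum-weight perfect matchings. arXiv:2310.14078, 2023.

13 Johnson W B, Lindenstrauss J. Extensions of Lipschitz mappings into a Hilbert space. Contemp Math, 1984, 26: 189–206.

14 Kirszbraun M D. Über die zusammenziehende und Lipschitzsche Transformationen. Fund Math, 1934, 22: 77–108.

15 Nesterov Y, Spokoiny V. Random gradient-free minimization of convex functions. Found Comput Math, 2017, 17: 527–566.

16 Schoenberg I J. Metric spaces and positive definite functions. Trans Amer Math Soc, 1938, 44: 522–536.

17 Bentley J L, Saxe J B. Decomposable searching problems I: static-to-dynamic transformation. J Algorithms, 1980, 1: 301–358.

18 Mahabadi S, Makarychev K, Makarychev Y, Razenshteyn I. Nonlinear dimension reduction via outer bi-Lipschitz extensions. Proc STOC, 2018.

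19 Nash J. $C^1$ isometric imbeddings. Ann of Math, 1954, 60: 383–396.

20 Klee V L. Some topological properties of convex sets. Trans Amer Math Soc, 1955, 78: 30–45.

21 Shepard D. A two-dimensional interpolation function for irregularly-spaced data. Proc 23rd ACM National Conference, 1968: 517–524.

22 Lee J R, Naor A. Extending Lipschitz functions via random metric partitions. Invent Math, 2005, 160: 59–95.
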